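# The Best Possible Low Rank Approximations by the Arnoldi Process for Abel Integral Operators, and a Lower Bound for the Inverse Heat Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia bases the regularization theory of LSQR on estimates that compare the error of the rank $k$ approximation from Lanczos bidiagonalization with the singular value $\sigma_{k+1}$. We determine how far such estimates extend to the Arnoldi process for the Abel operator of order $\alpha>0$ on $L^2(0,1)$, for which $\sigma_k\asymp k^{-\alpha}$. Minimized over all starting vectors, the error after $k$ Arnoldi steps is of exact order $k^{-\alpha}$ for $\alpha<2$ and $k^{-3/\alpha}$ for $\alpha\ge2$. Beyond this threshold, faster decay of the singular values therefore gives slower convergence. With $m$ starting vectors, the orders are $k^{-\alpha}$ for $\alpha<2m$ and $k^{-m(2m+1)/\alpha}$ for $\alpha\ge2m$. In the latter case, a two-sided $\sin\Theta$ theorem shows that the number of dominant right singular vectors that $k$ steps can capture is of order $k^{2m/\alpha}$. We also treat the $n\times n$ test matrix `heat`, on which Jia observed stagnation. For all sufficiently large $n$ and every real starting vector, the Arnoldi error exceeds $10^{-3}$ whenever $k\le\sqrt n/250$. All results are for exact arithmetic.

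## 1. Introduction and Preliminaries

Let
$$Ax=b \tag{1.1}$$
be a linear ill-posed problem, where $A$ is a compact operator on a Hilbert space or a square matrix that discretizes one. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and $\mathcal V_N$ for the span of its first $N$ right singular vectors. The truncated singular value decomposition (TSVD) regularizes (1.1) by replacing $A$ with a best rank $k$ approximation, whose error is $\sigma_{k+1}$. Krylov solvers use cheaper approximations, and one wants to know how much accuracy they give up.

For LSQR, Jia [8, 9] studies the error $\gamma_k$ of the approximation generated by Lanczos bidiagonalization. For simple singular values and a model of the discrete Picard condition, [8, Theorem 4.1] gives
$$\sigma_{k+1}\le\gamma_k\le\sqrt{1+\eta_k^2}\,\sigma_{k+1}. \tag{1.2}$$
When $\sigma_j=\zeta j^{-\alpha}$, the bounds for $\eta_k$ improve as $\alpha$ grows.

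GMRES, RRGMRES and their hybrid variants use the Arnoldi process instead. The corresponding error $\gamma_k^g$ is examined numerically in [8, Section 8.5]. It hardly decreases for the Volterra problem `heat` of [6], and the failure is attributed there to nonnormality. The same quantity enters the error estimates of Ramlau and Reichel [13] for Arnoldi–Tikhonov regularization. This raises the following question: *for Volterra problems, how close to $\sigma_{k+1}$ can $\gamma_k^g$ be, even if the starting vector is chosen with full knowledge of $A$?*

Jensen and Hansen [7] and Gazzola et al. [3] document failures of Arnoldi-based regularization. Halikias, Hochstenbach and Townsend [5] prove that near-optimal low rank approximation without the transpose needs $n$ products in the worst case over $n\times n$ matrices. Their bound does not concern any fixed operator. For convolution operators, the density of Krylov subspaces has been studied by Ginsberg and Newman [4] and Potts [12]. Caruso, Michelangeli and Novati [1] establish density for the integration operator with monomial starting vectors, and observe slow convergence of GMRES. Density gives no rate, and the Müntz–Jackson theory begun by Newman [11] concerns monomials only. We know of no earlier sharp rate for a Volterra operator that is uniform over all starting vectors.

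Our main example is the Abel operator
$$(J^\alpha y)(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}y(\tau)\,d\tau,\qquad\alpha>0, \tag{1.3}$$
on $L^2(0,1)$. Its spectrum is $\{0\}$ and $\sigma_k\sim(\pi k)^{-\alpha}$ [2], so the family realizes every degree of mild and moderate ill-posedness. For $A=J^\alpha$ and blocks $B$ of $m$ starting vectors, we prove
$$\inf_B\gamma_k^g\asymp\begin{cases}k^{-\alpha},&0<\alpha<2m,\\ k^{-m(2m+1)/\alpha},&\alpha\ge2m.\end{cases} \tag{1.4}$$
For $\alpha<2m$, the block that we construct depends on $k$. By (1.4), an analog of (1.2) with a bounded factor is attainable exactly when the block size exceeds $\alpha/2$.

Section 2 describes the Arnoldi process and collects four lemmas. Section 3 proves the $\sin\Theta$ theorems, and Section 4 proves (1.4). Section 5 adapts the lower bound to the matrix `heat` of large order. Section 6 concludes.

In Sections 2–4, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $m$, and $\asymp$ means equality up to such factors. Scalars may be complex there, but all upper bounds are attained by real starting vectors. We write $\|\cdot\|$ for the $L^2$ or operator norm, $|\cdot|$ for the Euclidean norm, and $X\cdot Y=\sum_rX_rY_r$.

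## 2. The Arnoldi process

For $B=(b_1,\dots,b_m)$, let
$$\mathcal K_k=\mathcal K_k(A,B)=\operatorname{span}\{A^jb_r:0\le j<k,\ 1\le r\le m\},$$
and let $\Pi_k$ be the orthogonal projector onto it. The Arnoldi process computes orthonormal bases $W_k$ of $\mathcal K_k$ with $AW_k=W_{k+1}\bar H_k$. Its approximation to $A$ is $W_{k+1}\bar H_kW_k^*=A\Pi_k$, of rank at most $mk$. The error is
$$\gamma_k^g=\|A(I-\Pi_k)\|=\sup_{\|u\|\le1}\operatorname{dist}(A^*u,\mathcal K_k)\ge\sigma_{mk+1}. \tag{2.1}$$

The first lemma removes the starting vectors from the problem.

**Lemma 2.1.** *For any linear operator $A$ and any $y_0,\dots,y_m\in\mathcal K_k(A,B)$, there are polynomials $p_0,\dots,p_m$ of degree at most $mk$, not all zero, such that $\sum_rp_r(A)y_r=0$.*

*Proof.* The map $(p_r)\mapsto\sum_rp_r(A)y_r$ sends a space of dimension $(m+1)(mk+1)$ into $\mathcal K_{k+mk}$, whose dimension is at most $(m+1)mk$. ∎

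We will combine this lemma with an elementary row operation:
$$\text{if }\sum_rp_rY_{rl}=G_l\text{ for all }l,\text{ then }p_j\det(Y_{rl})\text{ is the determinant with row }j\text{ replaced by }(G_l). \tag{2.2}$$

For $a>0$ and a polynomial $q(z)=q_0\prod_j(z-z_j)$, put $[q]_a=|q_0|\prod_j(a+|z_j|)$.

**Lemma 2.2.** *Let $q\ne0$ have degree at most $d$. Then $|q(z)|\le[q]_a\max(1,|z|/a)^d$. If $\mathcal I$ is a fixed segment or circular arc, possibly winding several times, then the mean of $\log|q|$ over $a\mathcal I$ is at least $\log[q]_a-C_{\mathcal I}d$.*

*Proof.* It suffices to take $a=1$ and $q(z)=z-z_1$. The first claim is then clear. The mean over $\mathcal I$ of $\log|z-z_1|-\log(1+|z_1|)$ is continuous in $z_1$ and tends to zero at infinity, so it is bounded. ∎

**Lemma 2.3.** *Let $V\le0$ be subharmonic in $\{\operatorname{Re}s>0,\ |s|<R'\}$, let $R<R'$, and put*
$$M_R(V)=\frac12\int_{-\pi/2}^{\pi/2}V(Re^{i\theta})\cos\theta\,d\theta.$$
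*Then*
$$V(x)\le\frac{4x}{\pi R}\,\frac{1-x^2/R^2}{(1+x^2/R^2)^2}\,M_R(V),\qquad0<x<R. \tag{2.3}$$
*In particular, $V(x)\le\frac{x}{2R}M_R(V)$ for $0<x\le R/2$.*

*Proof.* By reflection, the harmonic measure of the half-disc at $x$ has, on the arc, the density
$$\frac{R^2-x^2}{2\pi}\left(\frac1{|Re^{i\theta}-x|^2}-\frac1{|Re^{i\theta}+x|^2}\right)\ge\frac{2xR(R^2-x^2)\cos\theta}{\pi(R^2+x^2)^2}.$$
Apply the maximum principle and use $V\le0$. ∎

**Lemma 2.4.** *Let $A=J^\alpha$ and $s_j=1+2\pi ij/3$ for $j\in\mathbb Z$. For $u\in L^2(0,1)$ we have*
$$A^*u=\sum_jc_je^{s_jt}\ \text{ on }(0,1),\qquad\sum_j(1+|j|)^{2\alpha}|c_j|^2\le C\|u\|^2.$$
*In particular, $\|A^*u\|_{H^\alpha(0,1)}\le C\|u\|$.*

*Proof.* Take a smooth $\chi$ that equals one on $[0,1]$ and vanishes on $[2,3]$. Extend $\psi(t)=t^{\alpha-1}e^t\chi(t)/\Gamma(\alpha)$ from $(0,3)$ with period 3. Its only singularity is algebraic, and its Fourier coefficients are $O((1+|j|)^{-\alpha})$. For $0<t<1$,
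$$e^{-t}(A^*u)(t)=\int_0^1\psi(\tau-t)e^{-\tau}u(\tau)\,d\tau.$$
The right-hand side is a periodic convolution, and its Fourier series gives the result. ∎

## 3. $\sin\Theta$ theorems for the distances between $\mathcal K_k(A,B)$ and $\mathcal V_N$

The unitary dilation from $L^2(0,1)$ to $L^2(0,T)$ changes $J^\alpha$ only by a scalar factor, so it preserves Krylov subspaces. We state the basic lower bound on $(0,T)$.

Let $f_0,\dots,f_m$ be the functions with Laplace transforms
$$F_r(s)=\frac{s^{m-r}}{(s+1)^{m+1}},\qquad r=0,\dots,m.$$
They form a basis of $\operatorname{span}\{t^re^{-t}:0\le r\le m\}$, and $\|f_r\|_{L^2(0,\infty)}\le1$.

**Theorem 3.1.** *Let $\alpha\ge2m$. There are $\delta>0$ and $C_0\ge1$, depending only on $\alpha$ and $m$, such that for all $k\ge1$, all $T\ge C_0k^{2m/\alpha}$ and all blocks $B$ of $m$ vectors in $L^2(0,T)$,*
$$\max_{0\le r\le m}\operatorname{dist}_{L^2(0,T)}\big(f_r,\mathcal K_k(J^\alpha,B)\big)\ge\delta.$$

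*Proof.* Suppose not. Then there is a sequence of triples $(k,T,B)$ with $T/k^{2m/\alpha}\to\infty$, and there are $y_r\in\mathcal K_k$ which, extended by zero, tend to $f_r$ in $L^2(0,\infty)$. All limits below are taken along this sequence. Let $Y_r$ be the Laplace transform of $y_r$, and write $Y=(Y_r)$ and $F=(F_r)$.

Choose $p_0,\dots,p_m$ by Lemma 2.1. The function $\sum_rp_r(J^\alpha)y_r$, formed on the whole half-line, vanishes on $(0,T)$. Its Laplace transform is
$$G(s)=\sum_rp_r(s^{-\alpha})Y_r(s).$$
For $a>0$, Plancherel's theorem on $\operatorname{Re}s=a$ and the Cauchy–Schwarz inequality give
$$|G(s)|\le Ca^{-1/2}e^{-aT}\max_r[p_r]_{a^{-\alpha}},\qquad\operatorname{Re}s\ge2a. \tag{3.1}$$

Put
$$\omega_l=e^{i\pi(2l-m)/\alpha}\quad(0\le l\le m),\qquad\vartheta=\frac\pi2-\frac{\pi m}\alpha\ge0.$$
If $|\arg s|\le\vartheta$, all the points $\omega_ls$ lie in the closed right half-plane, and
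$$(\omega_ls)^{-\alpha}=(-1)^ms^{-\alpha}\quad\text{for every }l. \tag{3.2}$$
Since the $\omega_l$ are distinct, the Vandermonde formula gives
$$\det\big(F_r(\omega_ls)\big)\ne0,\qquad s>0. \tag{3.3}$$

**Case of $\alpha>2m$.** Define $D(s)=\det(Y_r(\omega_ls))$ in the sector $|\arg s|<\vartheta$. We show that $D$ is very small on average on an arc, and then carry this information to $s=1$.

Let $R=2+Lk/T$, with a constant $L$ to be chosen, and let $a=\frac12R\sin(\vartheta/2)$. On the arc
$$\mathcal I_R=\{|s|=R,\ |\arg s|\le\vartheta/2\}$$
we have $\operatorname{Re}(\omega_ls)\ge2a\ge c$, and hence $|Y(\omega_ls)|\le C$. Normalize the polynomials so that $\max_r[p_r]_{a^{-\alpha}}=1$, and let $p$ attain the maximum. By (2.2), (3.1) and (3.2),
$$\big|p\big((-1)^ms^{-\alpha}\big)D(s)\big|\le Ce^{-aT},\qquad s\in\mathcal I_R.$$
The argument of $p$ runs over $a^{-\alpha}$ times a fixed circular arc. Lemma 2.2 therefore bounds the mean of $\log|D|$ over $\mathcal I_R$ by $-aT+Ck$, with $C$ independent of $L$. Since $RT\ge Lk$, we can fix $L$ so that
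$$\operatorname*{mean}_{\mathcal I_R}\log|D|\le-cRT. \tag{3.4}$$

Let $h$ be the Poisson integral of $\log(1+|Y(iv)|)$ in the right half-plane. Since $Y$ is bounded and analytic there, $h\ge\max(0,\log|Y|)$. The Cauchy–Schwarz inequality and Plancherel's theorem give $h(\omega_l)\le C$. By Hadamard's inequality,
$$V(s)=\log|D(s)|-\sum_lh(\omega_ls)$$
is a nonpositive subharmonic function in the sector. By (3.3) and $Y(\omega_l)\to F(\omega_l)$, we eventually have $V(1)\ge-C$.

Set $\eta=\pi/(2\vartheta)=\alpha/(\alpha-2m)$. Apply Lemma 2.3 to $V(s^{1/\eta})$, with radius $R^\eta\ge2$. Using (3.4) on the middle half of the arc and $V\le0$ on the rest, we obtain
$$-C\le V(1)\le-cR^{1-\eta}T.$$
Thus $T\le C(2+Lk/T)^{\eta-1}$. As $T\to\infty$, this forces $T^\eta\le Ck^{\eta-1}$. That is, $T\le Ck^{2m/\alpha}$, a contradiction.

**Case of $\alpha=2m$.** The sector has now collapsed to a ray, with $\omega_0=-i$ and $\omega_m=i$. Put $d=\alpha mk$, so that $d/T\to0$, and define
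$$P(s)=s^d\big(p_0(s^{-\alpha}),\dots,p_m(s^{-\alpha})\big).$$
This is a vector polynomial in $s^\alpha$, of degree at most $d$ in $s$. Hence the unit vector
$$e(v)=P(\omega_lv)/|P(\omega_lv)|,$$
defined for all but finitely many $v\in[1,2]$, does not depend on $l$. We claim that
$$e(v)\cdot F(\omega_lv)\to0\quad\text{in measure on }[1,2],\qquad l=0,\dots,m. \tag{3.5}$$
This will be a contradiction, because the matrices in (3.3) have uniformly bounded inverses on $[1,2]$.

Factor $|P(iv)|^2=|Q(iv)|^2$, where $Q$ is a scalar polynomial of degree at most $d$ without zeros in the open right half-plane. The rational vector function $E=P/Q$ has norm one on the imaginary axis and norm at most one to its right.

Let $S=E\cdot Y=s^dG/Q$. For each member of the sequence, $e^{Ts}S(s)$ is bounded for $0\le\operatorname{Re}s\le2$, and by (3.1) it grows at most polynomially for $\operatorname{Re}s\ge2$. The Phragmén–Lindelöf principle shows that it is bounded. Its boundary values are dominated by $|Y|$, so its norm in the Hardy space of the half-plane is at most $C$. Consequently, for $\xi>0$,
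$$\int_{\mathbb R}|S(\xi+iv)|^2dv\le Ce^{-2T\xi},\qquad|S(\xi+iv)|\le C\xi^{-1/2}e^{-T\xi}. \tag{3.6}$$

*The rays $l=0,m$.* On a vertical line in the closed right half-plane, the real and imaginary parts of $E_r$ are rational functions of degree at most $2d$, with values in $[-1,1]$. Each is constant or takes every value at most $2d$ times, so its total variation is at most $4d$. Thus $|E_r'|$ has integral at most $8d$ over the line. Integrating horizontally gives
$$\int_{\mathbb R}|E(iv)-E(\xi+iv)|\,dv\le Cd\xi.$$
Take $\xi=(dT)^{-1/2}$, so that $d\xi\to0$ and $T\xi\to\infty$, and write
$$E(iv)\cdot F(iv)=\big(E(iv)-E(\xi+iv)\big)\cdot F(iv)+E(\xi+iv)\cdot\big(F(iv)-Y(\xi+iv)\big)+S(\xi+iv).$$
The first term tends to zero in $L^1(\mathbb R)$. The second tends to zero in $L^2(\mathbb R)$ because $e^{-\xi t}y_r\to f_r$, and so does the third, by (3.6). Since $E(\pm iv)$ is a unimodular multiple of $e(v)$, we obtain (3.5) for $l=0,m$.

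*The rays $0<l<m$.* By Lemma 2.2, for every $l$ from $0$ to $m$,
$$\int_1^2\log|E(\omega_lv)|\,dv=\log\max_r[P_r]_1-\log[Q]_1+O(d).$$
The integral vanishes for $l=0$, so it is at least $-Cd$ for all $l$. The integrand is nonpositive and $d/T\to0$. Hence $T^{-1}\log|E(\omega_lv)|\to0$ in measure. For $0<l<m$, (3.6) now gives
$$|e(v)\cdot Y(\omega_lv)|=\frac{|S(\omega_lv)|}{|E(\omega_lv)|}\le\frac{Ce^{-cT}}{|E(\omega_lv)|}\to0\quad\text{in measure}.$$
Since $Y\to F$ uniformly on these segments, (3.5) follows. ∎

**Remark 3.1.** On the half-line, it is classical that a symbol taking some value at $m+1$ points rules out a cyclic block of size $m$; see [14]. On a finite interval this obstruction disappears: by Müntz's theorem, the constant function is cyclic for every $J^\alpha$. Theorem 3.1 shows that the obstruction survives as a lower bound on the number of steps. The variation estimate in the second case is a crude form of Spijker's lemma [15].

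For the matching upper bounds we use the monomial block
$$B_0=(1,t,\dots,t^{m-1}).$$
The argument uses the Blaschke product technique of Müntz–Jackson theory; compare [11].

**Lemma 3.2.** *Let $\alpha\ge2m$ and $x=k^{2m/\alpha}$. If $g\in L^2(0,1)$ is a unit vector orthogonal to $\mathcal K_k(J^\alpha,B_0)$, then $J^{m+1}g=g_0+g_1$, where $g_0$ is a constant and*
$$|g_0|\le Cx^{-m-1/2},\qquad\|g_1\|\le Cx^{-m-1}.$$

*Proof.* The Mellin transform $\tilde g(z)=\int_0^1g(t)t^zdt$ has norm one in the Hardy space of $\operatorname{Re}z>-1/2$. It vanishes at the distinct points $\lambda=r+j\alpha$, where $0\le r<m$ and $0\le j<k$. Therefore $\tilde g$ is the product of a function of norm one and
$$\mathcal B(z)=\prod_\lambda\frac{z-\lambda}{z+\lambda+1}.$$
For $z=\xi+iv$ with $m\le\xi\le m+\frac12$,
$$\left|\frac{z-\lambda}{z+\lambda+1}\right|^2=1-\frac{(2\xi+1)(2\lambda+1)}{(\xi+\lambda+1)^2+v^2}.$$
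If $j\ge1+|v|$, the last fraction equals $2(2\xi+1)/(j\alpha)+O(j^{-2}+v^2j^{-3})$, and these error terms have a bounded sum. All other factors have modulus at most one. It follows that
$$|\mathcal B(\xi+iv)|\le C\left(\frac{1+|v|}k\right)^{m(2\xi+1)/\alpha}. \tag{3.7}$$

Since $g$ is orthogonal to the polynomials of degree below $m$, we have $J^{m+1}g=g_0+g_1$ with
$$g_0=\frac{(-1)^m}{m!}\tilde g(m),\qquad g_1(t)=\frac{(-1)^{m+1}}{m!}\int_t^1(\tau-t)^mg(\tau)\,d\tau.$$
The bound for $g_0$ follows from (3.7) at $z=m$. Moreover,
$$\tilde g_1(z)=\frac{(-1)^{m+1}\,\tilde g(z+m+1)}{(z+1)\cdots(z+m+1)}.$$
For $z=-\frac12+iv$, (3.7) and $2m/\alpha\le1$ give $|\mathcal B(z+m+1)|\le Cx^{-m-1}(1+|v|)^{m+1}$. The denominator cancels the last factor, and Plancherel's theorem bounds $\|g_1\|$. ∎

For subspaces of possibly different dimensions, define
$$\|\sin\Theta(\mathcal V_N,\mathcal K_k)\|=\max\{\operatorname{dist}(\varphi,\mathcal K_k):\varphi\in\mathcal V_N,\ \|\varphi\|=1\}.$$

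**Theorem 3.3.** *Let $A=J^\alpha$ on $L^2(0,1)$ with $\alpha\ge2m$. For every block $B$ of $m$ vectors,*
$$\|\sin\Theta(\mathcal V_N,\mathcal K_k(A,B))\|\ge\delta/2\qquad\text{if }N\ge Ck^{2m/\alpha}. \tag{3.8}$$
*For the monomial block and all $N,k\ge1$,*
$$\|\sin\Theta(\mathcal V_N,\mathcal K_k(A,B_0))\|\le C\big(N/k^{2m/\alpha}\big)^{m+1/2}. \tag{3.9}$$

*Proof.* Let $T=C_1k^{2m/\alpha}$ with $C_1\ge C_0$. By Theorem 3.1, for some $r$ the function $f(t)=\sqrt Tf_r(Tt)$ is at distance at least $\delta$ from $\mathcal K_k$.

The operator $u\mapsto\Gamma(\alpha)^{-1}\int_t^\infty(\tau-t)^{\alpha-1}u(\tau)\,d\tau$ is triangular with unit diagonal in the basis $t^je^{-t}$, $0\le j\le m$. So $f_r$ has a preimage $u_r$ in their span. With $u(t)=T^{\alpha+1/2}u_r(Tt)$, we have $\|u\|\le CT^\alpha$ and $\|f-A^*u\|\le Ce^{-T/2}$. Hence
$$\operatorname{dist}(f,\mathcal V_N)\le C\sigma_{N+1}T^\alpha+Ce^{-T/2}\le\delta/2$$
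once $C_1$ and $N/T$ are large enough. The projection of $f$ onto $\mathcal V_N$ has norm at most one and is at distance at least $\delta/2$ from $\mathcal K_k$. This proves (3.8).

For (3.9) we may assume $N\le x=k^{2m/\alpha}$. A unit vector $\varphi\in\mathcal V_N$ equals $A^*u$ with $\|u\|\le CN^\alpha$. By Lemma 2.4, Sobolev interpolation and $m+1\le\alpha$,
$$\|\varphi^{(m+1)}\|\le CN^{m+1},\qquad\sup|\varphi^{(m)}|\le CN^{m+1/2}.$$
Since $\varphi$ lies in the range of $(J^{m+1})^*$, we have $\varphi=(-1)^{m+1}(J^{m+1})^*\varphi^{(m+1)}$. For $g$ as in Lemma 3.2, therefore,
$$|\langle g,\varphi\rangle|=|\langle g_0+g_1,\varphi^{(m+1)}\rangle|\le2|g_0|\sup|\varphi^{(m)}|+\|g_1\|\,\|\varphi^{(m+1)}\|\le C(N/x)^{m+1/2}.$$
Taking the supremum over $g$ proves (3.9). ∎

**Remark 3.2.** Suppose that the best TSVD solution uses $k_0$ components and that $\alpha\ge2$. To capture $\mathcal V_{k_0}$ within a fixed, sufficiently small angle, the single-vector Arnoldi process needs a number of steps of order $k_0^{\alpha/2}$. The starting vector $b=1$ attains this order.

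## 4. The accuracy of the approximation $W_{k+1}\bar H_kW_k^*$ to $A$

### 4.1. The case $\alpha\ge2m$

**Theorem 4.1.** *Let $A=J^\alpha$ on $L^2(0,1)$ with $\alpha\ge2m$. For every $k\ge1$ and every block of $m$ starting vectors,*
$$\gamma_k^g\ge c\,k^{-m(2m+1)/\alpha}.$$
*For the block $B_0$, we have $\gamma_k^g\le Ck^{-m(2m+1)/\alpha}$.*

*Proof.* The upper bound follows from Lemma 3.2 and $A=J^{\alpha-m-1}J^{m+1}$, where $J^0=I$.

For the lower bound, fix a smooth $\chi$ that equals one on $[0,\frac12]$ and vanishes near $1$. The functions $\chi(t)t^r/r!$, $0\le r\le m$, lie in the range of $(J^j)^*$ for every positive integer $j$, and hence in the range of $A^*$. By (2.1), they are within $C\gamma_k^g$ of $\mathcal K_k$.

Restriction to $(0,\frac12)$ commutes with $J^\alpha$, so it maps $\mathcal K_k$ onto the Krylov subspace of the restricted block. Dilate $(0,\frac12)$ to $(0,T)$ with $T=C_0k^{2m/\alpha}$. We obtain a block $B'$ such that, in $L^2(0,T)$,
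$$\operatorname{dist}\big(t^r/r!,\mathcal K_k(J^\alpha,B')\big)\le CT^{r+1/2}\gamma_k^g,\qquad0\le r\le m.$$

Now apply $Z=(I+J^1)^{-m-1}$. This convolution operator has the symbol $(s/(s+1))^{m+1}$. It is therefore a contraction, it commutes with $J^\alpha$, and it maps $t^r/r!$ to $f_r$. Theorem 3.1, applied to the block $ZB'$, gives
$$\delta\le CT^{m+1/2}\gamma_k^g,$$
which is the claimed bound. ∎

**Remark 4.1.** Because the starting vectors are arbitrary, the lower bound also covers three modifications of the process.

- RRGMRES uses the starting vector $Ab$.
- A rational Krylov subspace $q(A)^{-1}\mathcal K_k(A,b)$ equals $\mathcal K_k(A,q(A)^{-1}b)$. For $\alpha\ge2$, no choice of poles improves on the rate $k^{-3/\alpha}$ for $\|A(I-\Pi_k)\|$.
- A Krylov subspace augmented by $m-1$ vectors lies in a block Krylov subspace with $m$ starting vectors.

### 4.2. The case $\alpha<2m$

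**Theorem 4.2.** *Let $A=J^\alpha$ on $L^2(0,1)$ with $0<\alpha<2m$. For every $k\ge1$ there is a real block of $m$ starting vectors, depending on $k$, such that*
$$\sigma_{mk+1}\le\gamma_k^g\le C\sigma_{mk+1}.$$

*Proof.* By (2.1), it suffices to achieve $\gamma_k^g\le Ck^{-\alpha}$ for large $k$. Put $\beta=\alpha/m<2$ and $\ell=\lfloor mk/3\rfloor$. We construct a Krylov subspace that nearly contains the exponentials $e^{s_jt}$, $|j|\le\ell$, of Lemma 2.4. The use of geometrically distributed poles goes back to Newman [10].

Fix $\vartheta$ with $\beta\pi/2<\vartheta<\min(\pi,\beta\pi)$. Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg\mu|<\vartheta$, and let
$$\Sigma=\{|\arg\mu|\le\beta\pi/2,\ |\mu|\ge1\}.$$
For $|j|\le\ell$, the function $h_j(\mu)=s_j/(\mu^{1/\beta}-s_j)$ has exactly one pole in the sector, the simple pole $\mu_j=s_j^\beta$. Denote its residue by $a_j$. For $\nu\in\mathcal C$ and $\mu\in\Sigma$, separation of the arguments gives
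$$|h_j(\nu)|\le C\ell(1+|\nu|)^{-1/\beta},\qquad|\nu-\mu|\ge c(1+|\nu|). \tag{4.1}$$
By the residue theorem,
$$h_j(\mu)=\frac{a_j}{\mu-\mu_j}+\frac1{2\pi i}\int_{\mathcal C}\frac{h_j(\nu)}{\nu-\mu}\,d\nu. \tag{4.2}$$

Let $q=\lceil(\alpha+2)\log_2\ell\rceil$. By (4.1), the part of the integral with $|\nu|>2^{\beta q}$ is at most $C\ell2^{-q}$. Divide the rest of $\mathcal C$ into $O(q)$ segments, each no longer than half its distance from $\Sigma$. On each segment, interpolate $\nu\mapsto1/(\nu-\mu)$ by a polynomial at $q$ distinct interior nodes $\nu_1,\dots,\nu_q$. The interpolation error is
$$\frac1{\nu-\mu}\prod_{r=1}^q\frac{\nu-\nu_r}{\mu-\nu_r},$$
whose modulus is at most $2^{-q}/|\nu-\mu|$.

Choose the nodes symmetrically about the real axis, and let $\mathcal N$ consist of all the nodes and all the $\mu_j$. Then $\#\mathcal N=2\ell+O(\log^2\ell)<3\ell$ for large $k$. Inserting the interpolants into (4.2) gives coefficients $a_{j\nu}$ with
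$$\Big|h_j(\mu)-\sum_{\nu\in\mathcal N}\frac{a_{j\nu}}{\mu-\nu}\Big|\le C\ell2^{-q}\le C\ell^{-\alpha-1},\qquad\mu\in\Sigma\setminus\mathcal N. \tag{4.3}$$

For $\operatorname{Re}s\ge2$, we have $s^\beta\in\Sigma\setminus\mathcal N$ and
$$\frac1{s-s_j}=\frac{1+h_j(s^\beta)}s.$$
On $(0,1)$, the function with Laplace transform $1/(s(s^\beta-\nu))$ is $w_\nu=(I-\nu J^\beta)^{-1}J^\beta1$. The inverse exists because $J^\beta$ has spectrum $\{0\}$. By (4.3) and Plancherel's theorem on $\operatorname{Re}s=2$, each $e^{s_jt}$ with $|j|\le\ell$ is within $C\ell^{-\alpha-1}$ of the span of $1$ and the $w_\nu$.

Define the real function and block
$$b=\prod_{\nu\in\mathcal N}(I-\nu J^\beta)^{-1}1,\qquad B=(b,J^\beta b,\dots,J^{(m-1)\beta}b).$$
The functions $1$ and $w_\nu$ are polynomials in $J^\beta$ of degree at most $\#\mathcal N$, applied to $b$. Hence they belong to $\mathcal K_{mk}(J^\beta,b)=\mathcal K_k(A,B)$.

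Finally, truncate the series in Lemma 2.4 at $|j|=\ell$. For $\|u\|\le1$ this gives
$$\operatorname{dist}(A^*u,\mathcal K_k)\le C\ell^{-\alpha}+C\ell^{-\alpha-1}\sum_{|j|\le\ell}|c_j|\le C\ell^{-\alpha},$$
and (2.1) completes the proof. ∎

Theorems 4.1 and 4.2 together establish (1.4).

**Remark 4.2.** The optimal exponent is discontinuous at the threshold. For one starting vector, it approaches $2$ as $\alpha\uparrow2$, equals $3/2$ at $\alpha=2$, and then decreases to zero. For $\alpha=4$, the best rates with one, two and three starting vectors are $k^{-3/4}$, $k^{-5/2}$ and $k^{-4}$.

**Remark 4.3.** Every $J^\alpha$ has spectrum $\{0\}$, so nonnormality alone does not separate the two regimes. Within this family, the deciding property is whether the symbol $s^{-\alpha}$ takes some value at more than $m$ points of the closed right half-plane.

## 5. The extension to the matrix `heat`

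The inverse heat problem has the kernel
$$\kappa(t)=\frac{t^{-3/2}}{2\sqrt\pi}\,e^{-1/(4t)},$$
a probability density on $(0,\infty)$ with Laplace transform $e^{-\sqrt s}$. The matrix `heat` of [6] is its midpoint discretization. It is the $n\times n$ lower triangular Toeplitz matrix $A_n$ whose first column has the entries $a_j=n^{-1}\kappa((j+\frac12)/n)$, $0\le j<n$.

A bound for the integral operator would not automatically hold for $A_n$ uniformly in the starting vector, because Krylov subspaces are unstable under perturbation. We therefore work with the matrix itself.

**Theorem 5.1.** *There is an $n_0$ such that, for all $n\ge n_0$, all $b\in\mathbb R^n$ and all $1\le k\le\sqrt n/250$, the Arnoldi process for $A_n$ satisfies $\gamma_k^g>10^{-3}$.*

*Proof.* Throughout, $n$ is large, and all error terms are uniform in $b$ and $k$.

**Step 1: two points with the same symbol value.** Define $a_j$ by the same formula for all $j\ge0$, and let $K_n(s)=\sum_{j\ge0}a_je^{-sj/n}$. For $\operatorname{Re}s>0$ we have $|K_n(s)|\le2$, and Poisson summation gives
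$$K_n(s)=e^{s/(2n)}\sum_{l\in\mathbb Z}(-1)^le^{-\sqrt{s+2\pi iln}}.$$
If $|s|\le n$ and $l\ne0$, then $\operatorname{Re}\sqrt{s+2\pi iln}\ge\frac32\sqrt{|l|n}$. Hence, for $z$ in the cone $\mathcal S=\{|\arg z|<\pi/4\}$ with $|z|<\sqrt n$,
$$K_n(z^2)=e^{-\Phi(z)},\qquad\Phi(z)=z-\frac{z^2}{2n}+O(e^{-\sqrt n/2}),$$
where $\Phi$ is analytic.

For $\operatorname{Re}s>0$ and $|s|<n/2$, put $z_-=\sqrt s+\frac{13}4-i\pi$. The closed disc of radius $1/20$ about $z_-+2\pi i$ lies in $\sqrt s+\mathcal S$, because $(\frac{13}4-\pi)/\sqrt2>\frac1{20}$. On this disc,
$$\Phi(z)-\Phi(z_-)=z-z_-+O(n^{-1/2}).$$
By Rouché's theorem, the disc contains exactly one solution $z_+$ of $\Phi(z_+)=\Phi(z_-)+2\pi i$, and it is simple. So $z_+$ is analytic in $s$, and $z_+=z_-+2\pi i+O(n^{-1/2})$. Since $z_\pm\in\sqrt s+\mathcal S$,
$$K_n(z_+^2)=K_n(z_-^2)=:\lambda(s),\qquad\operatorname{Re}z_\pm^2\ge\operatorname{Re}s. \tag{5.1}$$

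**Step 2: a small determinant.** Let $y_0,y_1\in\mathcal K_k$ have norm at most one, and define
$$Y_r(s)=n^{-1/2}\sum_{j=0}^{n-1}y_{r,j}e^{-sj/n},\qquad D(s)=Y_0(z_-^2)Y_1(z_+^2)-Y_0(z_+^2)Y_1(z_-^2).$$
Then $|Y_r|\le1$, and the Cauchy–Binet formula gives $|D|\le1$.

Choose $p_0,p_1$ by Lemma 2.1 with $\max_r[p_r]_2=1$, and let $p$ attain the maximum. The function $\sum_rp_r(K_n(s))Y_r(s)$ is a power series in $e^{-s/n}$, bounded by 2, whose first $n$ coefficients vanish. By Schwarz's lemma it is bounded by $2e^{-\operatorname{Re}s}$. Thus (2.2) and (5.1) give
$$|p(\lambda(s))D(s)|\le4e^{-\operatorname{Re}s}. \tag{5.2}$$

Put $R=n/4$. The function $\log|p(\lambda(s))|$ is a sum of at most $k$ nonpositive subharmonic functions
$$V_j(s)=\log\frac{|\lambda(s)-\lambda_j|}{2+|\lambda_j|},$$
where the $\lambda_j$ are the zeros of $p$. For $0<x\le R$ we have $|\lambda(x)|=e^{-\sqrt x+O(1)}$, so
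$$|\lambda(R/4)-\lambda(R/2)|\ge e^{-\sqrt R/2-O(1)}.$$
Whatever $\lambda_j$ is, it follows that $V_j\ge-\sqrt R/2-O(1)$ at one of the points $R/4$ and $R/2$. At either point, Lemma 2.3 bounds $V_j$ above by $M_R(V_j)/8$. Hence $M_R(V_j)\ge-5\sqrt R$.

Since $M_R(\operatorname{Re}s)=\pi R/4$ and $k\le\sqrt R/125$, (5.2) implies
$$M_R(\log|D|)\le\log4-\Big(\frac\pi4-\frac1{25}\Big)R.$$
Apply (2.3) at $x_0=(19/4)^2$. Because $x_0\big(1-\frac4{25\pi}\big)>21.4$, we obtain
$$|D(x_0)|\le e^{-21}. \tag{5.3}$$

**Step 3: a direction missed by the Krylov subspace.** Identify $\mathbb R^n$ isometrically with the step functions on the uniform grid in $(0,1)$, and extend $A_n$ by zero on their orthogonal complement. Then $A_n$ converges in norm to the operator $A_\infty$ of convolution with $\kappa$, and
$$\|A_\infty\|\le\int_0^1\kappa=\operatorname{erfc}(1/2)<1/2.$$

At $s=x_0$, the points $z_+^2$ and $z_-^2$ tend to $w=(8+i\pi)^2$ and $\bar w$. Let $\mathcal F\subset L^2(0,1)$ be the real plane spanned by the real and imaginary parts of $e^{-wt}$. Twice the square root of their Gram determinant is
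$$\Delta=\left[\Big(\int_0^1|e^{-wt}|^2dt\Big)^2-\Big|\int_0^1e^{-2wt}dt\Big|^2\right]^{1/2}.$$
This differs from $8\pi/(64^2-\pi^4)=0.00628\ldots$ by less than $10^{-10}$.

Choose an orthonormal basis $g_0,g_1$ of $\mathcal F$ whose projections $\Pi_kg_0,\Pi_kg_1$ are orthogonal. Let $y_r$ be the normalization of $\Pi_kg_r$, or zero if this projection vanishes. Then
$$|D(x_0)|=\Delta\,\|\Pi_kg_0\|\,\|\Pi_kg_1\|+o(1).$$
Since $e^{-21}/0.006<1.3\cdot10^{-7}$, (5.3) yields a unit vector $g\in\mathcal F$ with
$$\|\Pi_kg\|\le4\cdot10^{-4}. \tag{5.4}$$

**Step 4: the size of $A_\infty$ on $\mathcal F$.** Every element of $\mathcal F$ is a multiple of some $f(t)=\operatorname{Re}(e^{i\theta}e^{-wt})$, and $\|f\|\le108^{-1/2}$. Regard $f$ as a function on the half-line. At $s_*=(4+2i)^2=12+16i$, its Laplace transform has modulus at least
$$\frac12\left(\frac1{|s_*+\bar w|}-\frac1{|s_*+w|}\right)\ge\frac12\left(\frac1{74.5}-\frac1{93.6}\right)>1.36\cdot10^{-3}.$$
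We have $|e^{-\sqrt{s_*}}|=e^{-4}$ and $|\kappa*f|\le1$. Splitting the Laplace integral of $\kappa*f$ at $t=1$ therefore gives
$$\frac{\|A_\infty f\|}{\sqrt{24}}\ge\Big|\int_0^1e^{-s_*t}(\kappa*f)(t)\,dt\Big|\ge1.36\cdot10^{-3}e^{-4}-\frac{e^{-12}}{12}.$$
It follows that $\|A_\infty f\|\ge1.24\cdot10^{-3}\|f\|$. Together with (5.4), this yields
$$\gamma_k^g\ge\|A_ng\|-\|A_n\|\,\|\Pi_kg\|\ge1.24\cdot10^{-3}-2\cdot10^{-4}-o(1)>10^{-3}.\qquad∎$$

**Remark 5.1.** Since $A_n$ converges to a compact operator, the TSVD reaches the accuracy $10^{-3}$ at a rank that stays bounded as $n\to\infty$. By Theorem 5.1, the Arnoldi process needs more than $\sqrt n/250$ steps, whatever the true solution and the noise are. The theorem is asymptotic and does not cover the order $n=256$ used in [8]. We have not computed $n_0$, and we do not claim that the constant $10^{-3}$ or the order $\sqrt n$ is sharp.

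## 6. Conclusions

For Abel operators on $L^2(0,1)$, we have found the exact order of the best Arnoldi approximation for every $\alpha>0$ and every fixed block size $m$. Accuracy comparable to the TSVD is attainable if and only if $\alpha<2m$. For $\alpha\ge2m$, the best error is of order $k^{-m(2m+1)/\alpha}$, and the number of dominant right singular vectors that can be captured is of order $k^{2m/\alpha}$. Rapid decay of the singular values, which favors Lanczos bidiagonalization in [8], thus works against the Arnoldi process on this family. The same method proves stagnation for the matrix `heat` of large order, over a number of steps proportional to $\sqrt n$.

These results concern the approximation of $A$ and of its dominant singular subspaces. They do not determine the error of a GMRES iterate for an individual solution. They also leave open which rate a typical noisy right-hand side attains when $\alpha<2$.
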